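# A GEOMETRIC-MEAN LAW FOR THE TRAINING COST OF DIET ON LINEAR AND SINGLE-INDEX FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DIET replaces the pairwise loss of Contrastive Learning (CL) by a supervised loss whose labels are the indices of the $n$ training examples. For linear encoders, its squared-loss version is known to share its minimizers with the spectral contrastive loss. We show that the two approaches nevertheless need very different numbers of augmented views. In three settings, if methods using unindexed positive pairs need $N$ pairs, then SGD on DIET needs $\sqrt{nN}$ views, up to logarithmic factors. The settings are linear encoders under worst-case augmentations, one nonlinear neuron in a balanced Gaussian single-index model, and a fixed polynomial feature map in the same model. We prove matching lower bounds for both pairwise and single-view learning. They hold, respectively, against all estimators, all one-neuron gradient methods, and all low-degree tests. The results assume uniform sampling with replacement and at least as many examples as encoder parameters. The upper bounds use small logits and cover batch cross entropy with a batch of two. In these settings DIET beats pairwise learning when $n\ll N$. It loses when $n\gg N$, and no improvement to its classifier head can change this.

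## 1 INTRODUCTION

Contrastive Learning (CL) trains an encoder by comparing two augmented views of each example (Chen et al., 2020). DIET (Balestriero, 2023) uses one view at a time and asks a linear classifier to name the example it came from. DIET is competitive on small datasets, but has been hard to scale.

The S-DIET paper (Anonymous) made progress on both observations. It proved that, for a linear encoder and an isometric head, DIET with squared loss has the same minimizers as the spectral contrastive loss. It also introduced batch cross entropy, which reads only the rows of the head that belong to the current batch. These results suggest that DIET is CL in another form, and that memory is the obstacle to scaling it. However, equal minimizers say nothing about the cost of finding them. This leads to our main question: *how much training does a supervised loss need to learn what CL learns?* More specifically:

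- Can DIET learn a feature from fewer views than every pairwise method?
- How does its cost grow with the number of examples $n$?
- Could a better head or loss remove this growth?

We find the same answer in three settings. If pairwise learning costs $N$, then DIET costs $\sqrt{nN}$, and this is optimal for single-view learning. Measured in epochs, *DIET needs the square root of the number that CL needs.*

Table 1: **Samples needed to learn a feature** in dimension $d$, up to logarithmic factors. Here $\lambda$ and $\rho$ are signal strengths, and $k$ is the lowest polynomial degree at which the feature is visible. All rows assume $n\ge d$. The last assumes $n\ge d^2$ when $k$ is even.

| Setting | Pairwise | Single-view (attained by DIET) | Lower bounds hold against |
|---|---|---|---|
| Linear encoder, worst-case data | $d/\lambda^2$ | $\sqrt{nd}/\lambda$ | all estimators |
| One neuron, single-index data | $d^{2k-1}/\rho^4$ | $\sqrt{nd^{2k-1}}/\rho^2$ | one-neuron gradient methods |
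| Polynomial features, single-index data | $d^{k}/\rho^4$ | $\sqrt{nd^{k}}/\rho^2$ | low-degree tests |

The reason is that $T$ views drawn from $n$ examples contain about $T^2/n$ positive pairs. Each row of the head accumulates the earlier views of its example, so one gradient step compares the current view with all of them. We prove that SGD obtains the full value of these pairs, although they are dependent and were encoded with outdated weights.

For example, take one neuron with $k=3$ and $\rho=1$. CL needs about $d^5$ views, whatever its loss or projection head. DIET needs about $d^3$ views when $n=d$, and about $d^6$ when $n=d^7$.

## 2 RELATED WORK

**Instance Discrimination and DIET.** Treating each example as a class goes back to Dosovitskiy et al. (2014), and per-example memory banks to Wu et al. (2018). Gan et al. (2025) develop memory-efficient DIET, and Reizinger et al. (2025) prove that its optimal encoders identify latent variables. We are not aware of an earlier separation between the training costs of DIET and CL.

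**Subspace Recovery.** Duchi et al. (2022) estimate the span of user means from a statistic that sums over all pairs of samples of each user, and prove a matching lower bound. Rates of the form in the first row of Table 1 already follow from their work when each user has at least two samples. Our contribution in that row is that SGD on DIET attains the rate with $O(n+d)$ stored numbers, even with less than one view per example. The pairwise upper bound in that row is a version of the analysis of Oja's algorithm by Jain et al. (2016), whose second-moment approach we adapt.

**Theory on Single-Index Models.** Ben Arous et al. (2021) showed that the order of the initial saddle governs the cost of online SGD. Our pairwise upper bound for one neuron is an instance of their theory, and we use their decomposition into drift and martingale terms. Their lower bounds concern small steps. Barzilai & Shamir (2026) give lower bounds for standard SGD on supervised multi-index models. Our one-neuron lower bounds allow any step size and any per-example memory. Damian et al. (2024) identify $d^{k/2}$ as the low-degree cost of supervised learning and attain it with partial traces of Hermite tensors. We borrow that feature map.

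## 3 BACKGROUND: CONTRASTIVE LEARNING AND DIET

Augmenting example $i\in[n]$ produces a view $x\in\mathbb R^d$ with law $P_i$. We measure cost by the number of samples drawn from one of two streams.

**Pairwise methods.** A sample is a pair $(x,x')$ of independent views of a uniformly random example. The index is not revealed. Two-view SimCLR, MoCo, BYOL, SimSiam and Barlow Twins use their data in this way.

**Single-view methods.** A sample is $(i,x)$, where $i$ is uniform and $x\sim P_i$. DIET uses this stream. In both streams, samples are independent.

**Batch losses.** Fix a batch size $b$. A *batch loss* is a function $\ell:\mathbb R^{b\times b}\to\mathbb R$ with Lipschitz gradient such that $M=-\nabla\ell(0)$ has positive trace. We rescale it so that $\operatorname{tr}M=1$. There are two main examples:

- Row-wise cross entropy with diagonal targets, $b\ge2$, and any label smoothing below one. Here $M\propto I-\mathbf 1\mathbf 1^\top/b$.
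- The squared loss $\frac12\|Z-I\|_F^2$. Here $M\propto I$.

For a scalar feature $f$ and a head $a\in\mathbb R^n$, the two algorithms apply $\ell$ to the logits

$$Z^{diet}_{pq}=a_{i_q}f(x_p),\qquad Z^{cl}_{pq}=f(x_p)f(x'_q).\tag{1}$$

With cross entropy, the first gives the batch cross entropy of S-DIET and the second gives InfoNCE. We call them *batch DIET* and *batch CL*.

Throughout, $\Lambda=\log d$, limits are taken as $d\to\infty$, and $\tilde O$ hides powers of $\Lambda$.

## 4 UNDERSTANDING THE COST OF LINEAR DIET

Let $\mu_i$ be the mean of $P_i$. Let $B=\frac1n\sum_i\mu_i\mu_i^\top$ have eigenvalues $\lambda=\lambda_1\ge\lambda_2\ge\cdots$. For whitened data, the leading eigenvectors of $B$ are the features selected by the spectral contrastive loss (HaoChen et al., 2021). We allow any augmentations that satisfy the following condition.

**Assumption 4.1.** We have $n\ge d$, $\lambda>0$ and $\sum_i\mu_i=0$. There is a constant $\kappa$ such that $\mathbb E_{P_i}[xx^\top]\preceq\kappa I$ for all $i$.

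**Theorem 4.2.** *Suppose Assumption 4.1 holds. Fix $\epsilon\in(0,1)$ and a batch loss. Let $f(x)=\langle w,x\rangle$, initialize $w_0\sim\mathcal N(0,r^2I)$, and run either of the following:*

- *SGD on batch DIET from $a_0=0$, for $T=\lceil\Lambda^5\sqrt{nd}/\lambda\rceil$ steps, with learning rate $\Lambda^2\sqrt{n/\lambda}/T$.*
- *SGD on batch CL for $T=\lceil\Lambda^5d/\lambda^2\rceil$ steps, with learning rate $\Lambda^2/(2\lambda T)$.*

*If $r>0$ is sufficiently small, depending on the problem instance, then $\hat w=w_T/\|w_T\|$ satisfies $\hat w^\top B\hat w\ge(1-\epsilon)\lambda$ with probability $1-o(1)$.*

Further features can be learned by projecting out those already found.

**Corollary 4.3.** *Under Assumption 4.1, fix $m$ with $\lambda_m>0$. Then $m$ successive, suitably tuned runs of batch DIET use $\tilde O(\sqrt{nd}/\lambda_m)$ views and, with probability $1-o(1)$, return orthonormal vectors with $\hat w_j^\top B\hat w_j\ge(1-\epsilon)\lambda_j$ for all $j\le m$.*

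Neither rate in Theorem 4.2 can be improved beyond logarithms, even with unlimited memory and computation.

**Theorem 4.4.** *Let $n\ge d$ be even and $0<\lambda\le2/\pi$. There is a distribution over whitened datasets satisfying Assumption 4.1, with $\kappa=1$ and top eigenvalue $\lambda$, for which the following holds. Every unit vector $\hat w$ computed from at most $d/(10\lambda^2)$ pairs, or from at most $\sqrt{nd}/(4\lambda)$ single views, has*

$$\mathbb E[\hat w^\top B\hat w]\le\lambda\sqrt{3/d}.$$

The proofs are in Appendices B.1 and B.2. Thus the two approaches have different costs even for linear encoders, with a crossover at $n\approx d/\lambda^2$.

**Connections with Contrastive Learning.** Take the squared loss with $b=1$ and learning rate $\theta$. To first order in the initialization scale, eliminating the head gives

$$w_{t+1}-w_t=\theta^2\sum_{j<t:\ i_j=i_t}\langle w_j,x_j\rangle\,x_t .$$

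This is a contrastive alignment step in which every earlier view of the same example acts as a positive.

## 5 NONLINEAR FEATURE LEARNING WITH DIET

For linear encoders, the advantage of DIET requires a feature that augmentation only weakly preserves. We now show that for nonlinear features it can be large even when the feature is preserved exactly.

### 5.1 LEARNING A HIDDEN FEATURE

**Setting.** Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. Fix $k\ge1$ and a function $g:\mathbb R\to[-1,1]$ with expansion $g=\sum_{j\ge k}\hat g_jh_j$ and $\hat g_k\ne0$. Let $u$ be a hidden unit vector and let $0<\rho\le1$. Each example has a hidden class $y_i\in\{\pm1\}$, with $\sum_iy_i=0$. Its views have density

$$\frac{dP_i}{d\mathcal N(0,I)}(x)=1+\rho\,y_i\,g(\langle u,x\rangle).\tag{2}$$

As in the data model of the S-DIET paper, the classes are balanced and augmentation redraws all noise. If $\rho=1$ and $g$ takes values $\pm1$, every view of example $i$ satisfies $g(\langle u,x\rangle)=y_i$.

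Upper bounds hold for every $u$ and $y$. In lower bounds, $u$ is uniform, $y_1,y_3,\dots$ are independent random signs, and $y_{2j}=-y_{2j-1}$.

We use the following training setup:

1. Encoder: $f_w(x)=\sigma(\langle w,x\rangle)$ with $\|w\|=1$. The activation $\sigma$ is a fixed polynomial of degree exactly $k$ with Gaussian mean zero.
2. Isometric head: $\|a\|=1$.
3. Initialization: $w_0$ is uniform on the sphere and $a_0=\mathbf 1/\sqrt n$.
4. Optimization: $T$ steps of spherical SGD with one constant learning rate for $w$ and one for $a$. The logits (1) are multiplied by $T^{-1/2}$.

**Theorem 5.1.** *Fix $\epsilon\in(0,1)$ and a batch loss, and let $n\ge d$. In the above setting, there are learning rates and a horizon $T$ such that $|\langle w_T,u\rangle|\ge1-\epsilon$ with probability $1-o(1)$, where*

$$T=\tilde O\big(\sqrt{nd^{2k-1}}/\rho^2\big)\ \text{ for batch DIET},\qquad T=\tilde O\big(d^{2k-1}/\rho^4\big)\ \text{ for batch CL}.$$

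The proof, with explicit learning rates, is in Appendix B.3.

### 5.2 NO LOSS OR HEAD MAKES THE NEURON FASTER

The gap in Theorem 5.1 might reflect a poor choice of loss or step size. We rule this out for a class that contains both algorithms.

**Definition 5.2.** A *one-neuron gradient method* starts from a uniform unit vector $w_0$. At each step it receives a batch of views $x_p$ and observes $z_p=\langle w_t,x_p\rangle$. In the single-view stream it also observes the indices. It then sets

$$w_{t+1}=\operatorname{norm}\Big(w_t+\sum_pc_p\,(x_p-z_pw_t)\Big).$$

The coefficients $c_p$ are arbitrary measurable functions of all observations so far and an independent random seed.

The class allows any activation, loss and step size. It also allows any trainable projection head on top of the neuron, and any per-example table built from the observations.

**Theorem 5.3.** *In model (2), let $n\ge d$, and let $n$ and $1/\rho$ be at most polynomial in $d$. Put $N_0=d^{2k-1}/(\rho^4\Lambda^{12k})$. Suppose a one-neuron gradient method uses either*

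- *at most $N_0$ pairs, with any batch size, or*
- *at most $\sqrt{nN_0}$ single views, with constant batch size.*

*Then $\max_t|\langle w_t,u\rangle|\le\Lambda^2/\sqrt d$ with probability $1-o(1)$.*

The proof is in Appendix B.4. For single-view methods, it shows that the neuron advances only to the extent that its coefficients correlate with the hidden classes. It then bounds that correlation by the information the neuron has already collected.

### 5.3 BEYOND ONE NEURON

A better encoder lowers both costs, but leaves the relation between them unchanged.

Call a statistic *$\Delta$-local* if it is a sum of terms that each depend on at most $\Delta$ pairs or views and are square integrable under Gaussian inputs. In the single-view stream, every term may also depend on all the indices. This includes all polynomials of degree $\Delta$ in the views. Let $\mathbb E_0$ refer to the null model $\rho=0$.

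**Theorem 5.4.** *In model (2), put $j=1$ if $k$ is odd and $j=2$ if $k$ is even.*

- *Fix $\epsilon\in(0,1)$ and let $n\ge d^j$. There is a polynomial map $\phi:\mathbb R^d\to\mathbb R^{d^j}$, depending only on $d$ and $k$, such that the algorithms of Theorem 4.2 applied to $\phi(x)$ achieve $\langle\hat w,u^{\otimes j}\rangle^2\ge1-\epsilon$ with probability $1-o(1)$. Batch DIET uses $\tilde O(\sqrt{nd^k}/\rho^2)$ views, and batch CL uses $\tilde O(d^k/\rho^4)$ pairs.*
- *Put $N_0=d^k/(\rho^4(2k\Delta)^{k+1})$. Every $\Delta$-local statistic $F$ of $o(N_0)$ pairs, or of $o(\sqrt{nN_0})$ single views, satisfies $|\mathbb EF-\mathbb E_0F|\le o(1)\sqrt{\operatorname{Var}_0F}$.*

The proof is in Appendix B.5. The second part is a low-degree bound for detecting the feature (Kunisky et al., 2019). Such bounds are standard evidence of computational hardness, but do not rule out every polynomial-time algorithm. In contrast, Theorems 4.4 and 5.3 directly rule out recovery by the methods they cover.

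## 6 CONCLUSION AND FUTURE WORK

In three settings, the training cost of DIET is the geometric mean of the dataset size and the cost of pairwise learning. The head lets SGD reuse earlier views as positives, which gives DIET an advantage on small datasets. On large datasets, repeated indices become scarce, and the resulting factor $\sqrt n$ remains however the head is stored or trained. Avoiding it requires changing how examples are sampled, for instance by revisiting a working set.

The results have several limits. The upper bounds recover feature directions while logits are small, and do not describe training the loss to convergence. The pairwise lower bounds do not cover multi-crop methods or memory banks keyed by index. Theorem 5.3 does not cover wide first layers, or momentum and Adam on $w$. The nonlinear model has one feature and exactly balanced classes, and we make no empirical claim about images. Extending the law to deep encoders with many interacting features is the natural next step.

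## REFERENCES

Anonymous. Memory-efficient self-supervised contrastive learning with a supervised loss. Manuscript.

R. Balestriero. Unsupervised learning on a DIET: Datum index as target free of self-supervision, reconstruction, projector head. arXiv, 2023.

J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.

D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.

G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

T. Chen, S. Kornblith, M. Norouzi, G. Hinton. A simple framework for contrastive learning of visual representations. *ICML*, 2020.

A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.

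A. Dosovitskiy, J. T. Springenberg, M. Riedmiller, T. Brox. Discriminative unsupervised feature learning with convolutional neural networks. *NeurIPS*, 2014.

J. Duchi, V. Feldman, L. Hu, K. Talwar. Subspace recovery from heterogeneous data with non-isotropic noise. arXiv:2210.13497, 2022.

E. Gan et al. Occam's razor for SSL: Memory-efficient parametric instance discrimination. *TMLR*, 2025.

J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

P. Jain, C. Jin, S. Kakade, P. Netrapalli, A. Sidford. Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*, 2016.

D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv, 2019.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

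P. Reizinger et al. Cross-entropy is all you need to invert the data generating process. *ICLR*, 2025.

Z. Wu, Y. Xiong, S. Yu, D. Lin. Unsupervised feature learning via non-parametric instance discrimination. *CVPR*, 2018.

## A TECHNICAL CLARIFICATIONS

### A.1 NOTATION AND SETUP

Constants $C$ may change between lines. They depend only on the fixed objects $k,g,\sigma,\kappa,\epsilon,\ell$, and on the batch size wherever that is assumed constant.

We write $\operatorname{norm}(v)=v/\|v\|$. A spherical SGD step projects the gradient onto the tangent space, takes a step, and normalizes. On the head, this changes at most $b$ entries and rescales the whole vector, so it can be implemented with a table and a stored scalar.

### A.2 STANDARD FACTS

**(F1)** Let $t$ be the inner product of a fixed unit vector and a uniform unit vector in $\mathbb R^d$. Its odd moments vanish, and its even moments are at most those of $\mathcal N(0,1/d)$. The same comparison holds between a sum of independent signs and a Gaussian of equal variance.

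**(F2)** For $G\sim\mathcal N(0,1)$, we have $\mathbb E\,h_j(\alpha z+\sqrt{1-\alpha^2}\,G)=\alpha^jh_j(z)$ and $h_j'=\sqrt j\,h_{j-1}$. Also $|h_j(z)|\le(2+2|z|)^j$. The last bound follows from $\sqrt{j!}\,h_j(z)=\mathbb E(z+\mathrm iG)^j$, $\|G\|_{L^j}\le\sqrt j$ and $j!\ge(j/e)^j$.

**(F3)** (Pinelis, 1994.) For vectors $v_j$ in a Hilbert space, independent signs $\varepsilon_j$ and $L>0$,

$$\Pr\Big(\big\|\textstyle\sum_j\varepsilon_jv_j\big\|^2>2L\sum_j\|v_j\|^2\Big)\le2e^{-L}.$$

**(F4)** Suppose a random vector $\zeta$ has density at most 4 relative to a standard Gaussian. Then its projections have Gaussian tails, so $\mathbb E\,e^{\langle\theta,\zeta-\mathbb E\zeta\rangle}\le e^{K_0\|\theta\|^2}$ for an absolute constant $K_0$.

## B PROOF OF THEOREMS

### B.1 PROOF OF THEOREM 4.2 AND COROLLARY 4.3

Let $\theta$ be the learning rate. Fix the data and $w_0/r$, and let $r\to0$. The logits are $O(r^2)$, so by induction the iterates divided by $r$ converge to a linear recursion with $w_0\sim\mathcal N(0,I)$. For DIET, this recursion is

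$$w_{t+1}=w_t+\theta\sum_{p,q}M_{pq}a_{t,i_q}x_p,\qquad a_{t+1}=a_t+\theta\sum_{p,q}M_{pq}\langle w_t,x_p\rangle e_{i_q}.$$

The event $w^\top Bw>(1-\epsilon)\lambda\|w\|^2$ is open. By Fatou's lemma, it suffices to prove it for the linear recursion.

**Step 1: mean dynamics.** Terms with $p\ne q$ have mean zero because $\sum_i\mu_i=0$. Let $H\in\mathbb R^{n\times d}$ have rows $\theta\mu_i^\top/n$. The mean update over $t$ steps is

$$\begin{pmatrix}I&H^\top\\H&I\end{pmatrix}^t=\begin{pmatrix}C_t&S_t^\top\\S_t&C_t'\end{pmatrix}.$$

Since $H^\top H=\theta^2B/n$, the singular values of $H$ are $\omega_j=\theta\sqrt{\lambda_j/n}$. In particular $\omega_1=\Lambda^2/T\le1$ for large $d$.

In an eigenbasis of $B$, the matrix $C_t$ is diagonal with entries $\frac12[(1+\omega_j)^t+(1-\omega_j)^t]$. The matrix $C_t'$ has the same eigenvalues together with $n-d$ ones. The singular values of $S_t$ are $\frac12[(1+\omega_j)^t-(1-\omega_j)^t]$. With $z_t=\sum_{j\le d}(1+\omega_j)^{2t}$, we get

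$$z_t/4\le\|C_t\|_F^2\le z_t,\qquad\|S_t\|_F^2\le z_t,\qquad\|C'_t\|_F^2\le z_t+n.$$

Chebyshev's sum inequality gives $z_sz_t\le d\,z_{s+t}$.

**Step 2: noise.** Put $W_t=\mathbb E\|w_t\|^2$ and $V_t=\mathbb E\|a_t\|^2$. Conditioning on the indices shows that, for fixed $w,a$ and unit vectors $v,v'$,

$$\mathbb E\big[a_{i_q}^2\langle x_p,v\rangle^2\big]\le\kappa\|a\|^2/n,\qquad\mathbb E\big[\langle w,x_p\rangle^2(v'_{i_q})^2\big]\le\kappa\|w\|^2/n.$$

So, for a constant $K$, the martingale increments of $w$ and $a$ at step $t$ have covariances at most $K\theta^2V_tI/n$ and $K\theta^2W_tI/n$. Increments at different times are orthogonal. Therefore

$$\mathbb E\|w_t-C_tw_0\|^2\le\frac{2K\theta^2}n\sum_{s<t}z_{t-1-s}(V_s+W_s),$$

$$\mathbb E\|a_t-S_tw_0\|^2\le\frac{2K\theta^2}n\sum_{s<t}\big[z_{t-1-s}(V_s+W_s)+nW_s\big].$$

These two errors equal $W_t-\|C_t\|_F^2$ and $V_t-\|S_t\|_F^2$.

Put $\varphi=2K\theta^2T=O(\sqrt{n/d}/\Lambda)$ and $\psi=\varphi(4+2\varphi)d/n$. Since $n\ge d$, we have $\psi=O(1/\Lambda)$. Suppose $W_s\le2z_s$ and $V_s\le(2+2\varphi)z_s$ for all $s<t$. Then the two errors are at most $\psi z_t$ and $(\psi+2\varphi)z_t$, which closes the induction. Hence

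$$\mathbb E\|w_T-C_Tw_0\|^2=O(z_T/\Lambda).\tag{3}$$

**Step 3: alignment.** Let $p_j\ge0$ sum to one, and let $G_j$ be independent standard Gaussians. A Chernoff bound gives

$$\Pr\Big(\sum_jp_jG_j^2\le\delta\Big)\le e^{1/2}\prod_j(1+p_j/\delta)^{-1/2}\le\sqrt{e\delta}.$$

So $\|C_Tw_0\|^2\ge\delta z_T/4$ with probability at least $1-\sqrt{e\delta}$.

Let $\Pi$ project onto the eigenspaces of $B$ with eigenvalue below $(1-\epsilon/2)\lambda$. On these, $\omega_j\le(1-\epsilon/4)\omega_1$, so

$$\mathbb E\|\Pi C_Tw_0\|^2\le d\,e^{-\epsilon\Lambda^2/4}z_T=o(z_T).$$

Together with (3), this gives $\|\Pi w_T\|/\|w_T\|\to0$ in probability, which proves the claim for DIET.

**Batch CL.** The linear recursion is $w_{t+1}=w_t+\theta\sum_{p,q}M_{pq}(x_px_q'^\top+x'_qx_p^\top)w_t$. Now $C_t=(I+2\theta B)^t$ and $\omega_j=2\theta\lambda_j$, so again $\omega_1=\Lambda^2/T$. The views are independent given the indices, so the noise covariance is at most $K\theta^2W_tI$. Thus

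$$\mathbb E\|w_t-C_tw_0\|^2\le K\theta^2\sum_{s<t}z_{t-1-s}W_s.$$

Since $\theta^2Td\le1/\Lambda$, the induction $W_s\le2z_s$ gives (3). Step 3 is unchanged. $\square$

**Proof of Corollary 4.3.** In run $j$, replace $x$ by $\Pi_jx$, where $\Pi_j$ projects away from the earlier outputs. Assumption 4.1 still holds, and $\|\Pi_jB\Pi_j\|\ge\lambda_j$ by the Courant–Fischer theorem. Apply Theorem 4.2, then project the output by $\Pi_j$ and normalize it. This last step cannot decrease its Rayleigh quotient for $\Pi_jB\Pi_j$. $\square$

### B.2 PROOF OF THEOREM 4.4

We first compute likelihood ratios in model (2). Relative to the null model, a single view has likelihood ratio $1+\rho y_ig(\langle u,x\rangle)$. By balance, a pair has likelihood ratio $1+\rho^2g(\langle u,x\rangle)g(\langle u,x'\rangle)$.

Take two independent parameters $(u,y)$ and $(u',y')$. Put $t=\langle u,u'\rangle$, $q=\langle y,y'\rangle/n$ and $\mathcal K(t)=\sum_j\hat g_j^2t^j$, so that $|\mathcal K(t)|\le|t|^k$. The null inner product of the two one-sample likelihood ratios is $1+\chi$, where

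$$\chi_{pair}=\rho^4\mathcal K(t)^2,\qquad\chi_{single}=\rho^2\mathcal K(t)\,q.\tag{4}$$

Here $q$ is independent of $t$, and is $2/n$ times a sum of $n/2$ independent signs.

Now choose $g=\operatorname{sign}$ and $\rho^2=\pi\lambda/2$. Then $\mathbb E_{P_i}[xx^\top]=I$ and $B=\lambda uu^\top$. Let $L_{u,y}$ be the likelihood ratio of all $T$ samples. We use a second-moment argument in the style of Banks et al. (2018). By Cauchy–Schwarz,

$$\mathbb E\langle\hat w,u\rangle^2=\mathbb E_0\big\langle\hat w\hat w^\top,\ \mathbb E_{u,y}[L_{u,y}uu^\top]\big\rangle\le\big(\mathbb E[t^2(1+\chi)^T]\big)^{1/2}.$$

For pairs, $(1+\chi)^T\le e^{T\rho^4t^2}$. For single views, $\mathbb E_q(1+\chi)^T\le\mathbb E_qe^{T\chi}\le e^{T^2\rho^4t^2/n}$. Under the stated budgets, both bounds are at most $e^{dt^2/4}$. Finally, (F1) gives $\mathbb E[t^2e^{dt^2/4}]\le2^{3/2}/d<3/d$. $\square$

### B.3 PROOF OF THEOREM 5.1

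Put $\alpha_t=\langle w_t,u\rangle$, $\bar y=y/\sqrt n$ and $\beta_t=\langle a_t,\bar y\rangle$, so that $\beta_0=0$. Let $\hat\sigma_k$ be the $k$-th Hermite coefficient of $\sigma$, put $s=\rho\hat\sigma_k\hat g_k$, and let $\nabla$ denote the spherical gradient. By (F2),

$$\mathbb E_{P_i}f_w=y_is\alpha^k,\qquad\mathbb E_{P_i}\nabla f_w=y_isk\alpha^{k-1}(u-\alpha w).\tag{5}$$

By changing the signs of $u$ and $y$ in (5), we may assume $\alpha_0>0$ and $s>0$. The density in (2) is at most 2. Hence every fixed moment of $f_w$, $\langle\nabla f_w,u\rangle$ and $\|\nabla f_w\|/\sqrt d$ under $P_i$ is bounded by a constant.

**Parameters.** Put $A=1/(\Lambda\sqrt d)$ and $J=\lceil\log_2(1/A)\rceil$. With probability $1-o(1)$, we have $\alpha_0\ge4A$. For DIET, let $T=2J\tau$ be the least multiple of $2J$ that is at least $\Lambda^{10}\sqrt n/(s^2A^{2k-1})$. Set

$$\eta=\frac A{\Lambda^2\sqrt T},\qquad\gamma=\frac1{\Lambda^5\sqrt T},\qquad\varepsilon_1=\frac A\Lambda,\qquad\varepsilon_2=\frac1{\Lambda^4\sqrt n}.$$

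The learning rates are $\eta\sqrt{nT}$ for $w$ and $\gamma\sqrt T$ for $a$.

Let $Q=\sqrt T\,sA^k$. Then $Q^2\asymp\Lambda^{10}\sqrt nA\ge\Lambda^9$ because $n\ge d$. Also $J\asymp\Lambda$. Substitution gives

$$\eta Ts\varepsilon_2A^{k-2}\asymp\frac{\Lambda^4}Q\to0,\qquad\frac{\gamma\tau sA^k}{\sqrt n\,\varepsilon_2}\asymp\frac Q{\Lambda^2}\to\infty,\tag{6}$$

$$\eta\tau sA^{k-1}\asymp\frac Q{\Lambda^3}\to\infty,\qquad\frac{\eta\gamma\tau^2s^2A^{2k-2}}{\sqrt n}\asymp\Lambda\to\infty.\tag{7}$$

**Step 1: drift and noise.** Let $M^t$ be minus the gradient of $\ell$ at the logits of step $t$. The updates are $w_{t+1}=\operatorname{norm}(w_t+\eta G_t)$ and $a_{t+1}=\operatorname{norm}(a_t+\gamma G_t')$, where

$$G_t=\sqrt n\sum_{p,q}M^t_{pq}a_{t,i_q}\nabla f_{w_t}(x_p),\qquad G_t'=(I-a_ta_t^\top)\sum_{p,q}M^t_{pq}f_{w_t}(x_p)e_{i_q}.$$

Since $|a_{t,i}|\le1$, we have $\|M^t-M\|\le CT^{-1/2}\max_p|f_{w_t}(x_p)|$. With $M$ in place of $M^t$, the terms $p\ne q$ have mean zero by balance. A uniformly random coordinate of a unit vector in $\mathbb R^n$ has second moment $1/n$. Therefore, conditionally on the past,

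$$\mathbb E\langle G_t,u\rangle=sk\beta_t\alpha_t^{k-1}(1-\alpha_t^2)+O(T^{-1/2}),$$

$$\sqrt n\,\mathbb E\langle G'_t,\bar y\rangle=s\alpha_t^k(1-\beta_t^2)+O(T^{-1/2}).$$

Moreover, $\langle G_t,u\rangle$, $\|G_t\|/\sqrt d$, $\sqrt n\langle G_t',\bar y\rangle$ and $\|G_t'\|$ have bounded conditional second moments.

Let $R_t=\prod_{j<t}\|w_j+\eta G_j\|$ and $R_t'=\prod_{j<t}\|a_j+\gamma G_j'\|$. The steps are tangent, so these products are nondecreasing. They satisfy $\mathbb E\log R_T\le C\eta^2dT=C\Lambda^{-6}$ and $\mathbb E\log R_T'\le C\gamma^2T=C\Lambda^{-10}$. Thus $R_T,R'_T\le1+1/\Lambda$ with probability $1-o(1)$.

Put $X_t=R_t\alpha_t$ and $Y_t=R_t'\beta_t$. Their increments are $\eta R_t\langle G_t,u\rangle$ and $\gamma R_t'\langle G_t',\bar y\rangle$. So we can write

$$X_t=\alpha_0+\eta sk\sum_{j<t}R_j\beta_j\alpha_j^{k-1}(1-\alpha_j^2)+\xi_t,$$

$$Y_t=\frac{\gamma s}{\sqrt n}\sum_{j<t}R_j'\alpha_j^k(1-\beta_j^2)+\xi'_t.$$

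Each error is a martingale plus the accumulated $O(T^{-1/2})$ biases. Replace $R_j,R_j'$ in the errors by their minima with 2, which changes nothing on the event above. Doob's $L^2$ inequality then shows that, with probability $1-o(1)$,

$$\max_t|\xi_t|\le\Lambda\eta\sqrt T=\varepsilon_1,\qquad\max_t|\xi_t'|\le\Lambda\gamma\sqrt{T/n}=\varepsilon_2.$$

The rest of the proof is deterministic on these events.

**Step 2: the initial overlap survives.** Suppose $t_1$ is the first time that $\alpha_t<A$. Before $t_1$ the drift of $Y$ is nonnegative, so $\beta_j\ge-\varepsilon_2$. Let $t_0<t_1$ be the last time with $X_{t_0}\ge4A$. For $t_0<j<t_1$, we have $\alpha_j\le X_j<4A$. By (6),

$$X_{t_1}\ge4A-2\varepsilon_1-2\eta sk\varepsilon_2\big(1+T(4A)^{k-1}\big)=(4-o(1))A.$$

This contradicts $\alpha_{t_1}<A$. Hence $\alpha_t\ge A$ and $Y_t\ge-\varepsilon_2$ for all $t\le T$.

**Step 3: the overlap doubles.** We use an elementary observation. Suppose a sequence $U_t$ is a sum of drifts plus an error bounded by $\varepsilon$. Suppose that from time $t_0$ on, its drift is nonnegative, and is at least $D$ whenever $U_t<U^*$. Then

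$$U_t\ge\min\{U^*,\,U_{t_0}+\tau D\}-2\varepsilon\qquad\text{for }t\ge t_0+\tau.\tag{8}$$

Indeed, either the sequence reaches $U^*$ during $[t_0,t]$, or every drift in that interval is at least $D$.

Now suppose $\alpha_t\ge H$ for all $t\ge t_0$, where $A\le H\le1$. Apply (8) to $Y$, with $U^*=1/2$ and $D=\frac34\gamma sH^k/\sqrt n$. By (6), for $t\ge t_0+\tau$,

$$\beta_t\ge\beta_*:=\tfrac18\min\{1,\ \gamma\tau sH^k/\sqrt n\}.$$

Next apply (8) to $X$ from time $t_0+\tau$, with $U^*=\min\{3H,1-\epsilon/2\}$ and $D=\frac\epsilon2\eta s\beta_*H^{k-1}$. Since $H^{k-2}\ge A^{k-1}$ and $H^{2k-2}\ge A^{2k-2}$, (7) gives $\tau D\ge3H$ for large $d$. So for $t\ge t_0+2\tau$,

$$\alpha_t\ge\frac{\min\{3H,1-\epsilon/2\}-2\varepsilon_1}{1+1/\Lambda}\ge\min\{2H,1-\epsilon\}.$$

Starting from $H=A$ and repeating $J$ times gives $\alpha_T\ge1-\epsilon$.

**Batch CL.** Let $T=2J\tau$ be the least multiple of $2J$ that is at least $\Lambda^8/(s^4A^{4k-2})$. Keep $\eta=A/(\Lambda^2\sqrt T)$, and use learning rate $\eta\sqrt T$. Now

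$$G_t=\sum_{p,q}M^t_{pq}\nabla\big[f_w(x_p)f_w(x_q')\big]\Big|_{w=w_t}.$$

The same moment bounds hold, and Step 1 gives $X$ the drift $2\eta R_ts^2k\alpha_t^{2k-1}(1-\alpha_t^2)$ with error at most $\varepsilon_1$. This drift is nonnegative while $\alpha_t>0$, so $\alpha_t\ge A$ throughout. Also $\eta\tau s^2A^{2k-2}\asymp\Lambda\to\infty$. Thus (8), with $D=\epsilon\eta s^2H^{2k-1}$, gives the same doubling. $\square$

### B.4 PROOF OF THEOREM 5.3

Put $\alpha_t=\langle w_t,u\rangle$, $\alpha_*=\Lambda^2/\sqrt d$ and $\delta=4\Lambda^3/\sqrt d$. Call a batch *regular* if all its observations satisfy $|z_p|\le\Lambda$. There are polynomially many views, so all batches are regular with probability $1-o(1)$.

**Step 1: the unobserved coordinate.** Condition on $u$, $y$ and the past, and suppose $|\alpha|\le\alpha_*$. Put $\nu=\sqrt{1-\alpha^2}$ and $\zeta_p=\langle x_p,u-\alpha w\rangle/\nu$. Then $\langle u,x_p\rangle=\alpha z_p+\nu\zeta_p$. The other $d-2$ coordinates of each view are independent standard Gaussians.

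For $G\sim\mathcal N(0,1)$, (F2) and Gaussian integration by parts give

$$\Gamma(z):=\rho\,\mathbb E\,g(\alpha z+\nu G)=\rho\sum_{j\ge k}\hat g_j\alpha^jh_j(z),$$

$$\Psi(z):=\rho\,\mathbb E[G\,g(\alpha z+\nu G)]=\rho\nu\sum_{j\ge k}\hat g_j\sqrt j\,\alpha^{j-1}h_{j-1}(z).$$

Termwise integration is valid because both expectations are continuous functionals of $g$ on Gaussian $L^2$. For $|z|\le\Lambda$, (F2) gives $|\Gamma(z)|\le2\rho\delta^k$ and $|\Psi(z)|\le C\rho\delta^{k-1}$.

Condition also on the observations in a regular batch. The vector $\zeta$ splits into independent blocks, one per sample. Each block has density at most 4 relative to a standard Gaussian. The conditional mean $m$ of $\zeta$ has entries

$$m_p=\frac{\Psi(z_p)\Gamma(z_{p'})}{1+\Gamma(z_p)\Gamma(z_{p'})}\ \text{ for a pair }\{p,p'\},\qquad m_p=\frac{y_{i_p}\Psi(z_p)}{1+y_{i_p}\Gamma(z_p)}\ \text{ for a single view}.\tag{9}$$

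**Step 2: a potential that handles every step size.** Fix constants $c_0\in(0,1]$ and $K\ge1$. For the coefficient vector $c$, put

$$\Phi_t=e^{c_0\sqrt d\,\alpha_t},\qquad\psi=(1+d\|c\|^2/2)^{-1/2},\qquad\vartheta=c_0\sqrt d\,\psi c,\qquad\theta=\nu\vartheta.$$

Note that $\|\vartheta\|^2=2c_0^2(1-\psi^2)\le4c_0^2(1-\psi)$. We claim that, under the conditioning of Step 1,

$$\mathbb E\,\Phi_{t+1}\le2+(\Phi_t+C)\exp\big(\langle\theta,m\rangle-K\|\theta\|^2\big),\tag{10}$$

where $C$ depends only on $c_0$ and $K$.

To prove this, write

$$\alpha_{t+1}=\frac{\alpha+\nu\langle c,\zeta\rangle}{\sqrt{1+\langle c,\zeta\rangle^2+\|c\|^2\Xi}},$$

where $\Xi$ is an independent chi-squared variable with $d-2$ degrees of freedom. The event $\Xi<d/2$ contributes at most $e^{\sqrt d-\Omega(d)}\le1$ to the expectation. A negative numerator contributes at most 1. In all other cases, $\alpha_{t+1}\le\psi(\alpha+\nu\langle c,\zeta\rangle)$. By (F4), these cases contribute at most

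$$\exp\big(\psi c_0\sqrt d\,\alpha+\langle\theta,m\rangle+K_0\|\theta\|^2\big).$$

Let $v=\max\{c_0\sqrt d\,\alpha,\ 4c_0^2(K_0+K)\}$. Then $\psi c_0\sqrt d\,\alpha\le v-(1-\psi)v\le v-(K_0+K)\|\theta\|^2$. Since $e^v\le\Phi_t+C$, this proves (10).

**Step 3: pairs.** Take $c_0=K=1$. For a batch of $b$ pairs, (9) bounds the exponent in (10) by $\|m\|^2/4\le Cb\rho^4\delta^{4k-2}$, with $C$ independent of $b$. Over at most $N_0$ pairs, these bounds sum to $O(1)$.

Let $I_t$ indicate that every step $j<t$ had $|\alpha_j|\le\alpha_*$ and a regular batch. By (F1), $\mathbb E\Phi_0\le C$. Iterating (10) gives $\mathbb E[\Phi_tI_t]\le C(t+1)$, and so

$$\Pr(\alpha_t>\alpha_*,\ I_t=1)\le C(t+1)e^{-c_0\Lambda^2}.\tag{11}$$

The same bound holds for $-\alpha_t$, after replacing $u$ by $-u$ and $g(z)$ by $g(-z)$. Summing over polynomially many steps proves the pairwise claim.

**Step 4: single views.** The batch size is now constant, so $\|m\|\le C_1$ for a constant $C_1$. Since $\|\theta\|\le\sqrt2c_0$, we can choose $c_0$ so that $\|\theta\|\le1$ and $\|\theta\|(C_1+1)\le1/2$. Take $K=1+(C_1+1)^2$. Apply the inequality $e^{x-x^2}\le1+x$, valid for $x\ge-1/2$, with $x=\langle\theta,m\rangle-\|\theta\|^2$. It gives

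$$\exp\big(\langle\theta,m\rangle-K\|\theta\|^2\big)\le1+\langle\theta,m\rangle-\|\theta\|^2.\tag{12}$$

Set $\vartheta=\theta=0$ on irregular batches, and average over the observations of the current batch. Under the null law, the indices are uniform and the $z_p$ are independent standard Gaussians. The true law has density $\prod_p(1+y_{i_p}\Gamma(z_p))$ relative to it. On regular batches, this product and its subproducts lie in $[1/2,2]$ for large $d$.

Let $\vartheta_p^{(i)}$ be $\vartheta_p$ with $i_p$ set to $i$. View it as a function of the remaining observations in the batch, and let $\|\cdot\|_0$ be its null $L^2$ norm. The denominator in (9) cancels the $p$-th factor of the density. Averaging over $i_p$ first therefore gives

$$\mathbb E\langle\theta,m\rangle\le C\rho\delta^{k-1}\sum_p\Big\|\frac1n\sum_iy_i\vartheta_p^{(i)}\Big\|_0,\qquad\mathbb E\|\theta\|^2\ge\tfrac14\mathbb E_0\|\vartheta\|^2.$$

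Let $T\le\sqrt{nN_0}$ be the total number of views, and put $L=\Lambda^2+T\rho^2\delta^{2k}$. Call a step *uninformed* if

$$\Big\|\frac1n\sum_iy_i\vartheta_p^{(i)}\Big\|_0^2\le\frac{4L}n\,\mathbb E_0\vartheta_p^2\qquad\text{for all }p.$$

This event is determined by $y$, the seed and the earlier observations. On an uninformed step, maximizing a quadratic in $(\mathbb E_0\|\vartheta\|^2)^{1/2}$ bounds the mean of the right side of (12) by $1+C\rho^2\delta^{2k-2}L/n$. The total excess over all steps is at most

$$\frac Cn\big(T\rho^2\delta^{2k-2}\Lambda^2+T^2\rho^4\delta^{4k-2}\big)=O\big(\sqrt{d/n}\,\Lambda^{-4}+\Lambda^{-6}\big)=O(1).$$

Hence (11) holds if $I_t$ also requires all earlier steps to be uninformed.

**Step 5: all steps are uninformed.** Let $\widetilde{\mathbb P}$ be the true process until $|\alpha_t|$ first exceeds $\alpha_*$. After that time, freeze $w$ and draw observations from the null law. Let $\mathbb Q$ be the same process with all observations drawn from the null law. Under $\mathbb Q$, the unobserved coordinates keep their true conditional law given the observations.

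Under $\mathbb Q$, the observations and the seed are independent of $y$. We have

$$\sum_iy_i\vartheta_p^{(i)}=\sum_jy_{2j-1}\big(\vartheta_p^{(2j-1)}-\vartheta_p^{(2j)}\big),$$

and the squared norms of these differences sum to at most $2n\,\mathbb E_0\vartheta_p^2$. By (F3), the $\mathbb Q$-probability that some step fails to be uninformed is at most $2Te^{-L}$.

The density $d\widetilde{\mathbb P}/d\mathbb Q$ is the product of $1+y_{i_p}\Gamma(z_p)$ over the views before stopping. For standard Gaussian $z$, we have $\mathbb E\Gamma(z)=0$ and $\mathbb E\Gamma(z)^2\le\rho^2\alpha_*^{2k}$. So the density has second moment at most $e^{T\rho^2\delta^{2k}}$ under $\mathbb Q$. By Cauchy–Schwarz, the failure probability under $\widetilde{\mathbb P}$ is at most $(2Te^{-\Lambda^2})^{1/2}=o(1)$.

Thus, with probability $1-o(1)$, every step before stopping is uninformed. Summing (11) over all steps and both signs completes the proof. $\square$

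### B.5 PROOF OF THEOREM 5.4

**Upper bounds.** Write $k=2m+j$. Let $\mathrm{He}_k(x)$ be the $k$-th Hermite tensor. It satisfies $\mathbb E_0\langle\mathrm{He}_k(x),S\rangle^2\le k!\,\|S\|^2$ for every $k$-tensor $S$. It also satisfies $\mathbb E_0[g(\langle u,x\rangle)\mathrm{He}_k(x)]=\sqrt{k!}\,\hat g_ku^{\otimes k}$. Define $\phi$ by

$$\langle w,\phi(x)\rangle=\frac{\langle\mathrm{He}_k(x),\ w\otimes I^{\otimes m}\rangle}{\sqrt{k!\,d^m}}.$$

The density in (2) is at most 2, so $\mathbb E_{P_i}[\phi\phi^\top]\preceq2I$. The means are $\mu_i=y_i\rho\hat g_kd^{-m/2}u^{\otimes j}$. Thus Assumption 4.1 holds in dimension $d^j$. The matrix $B$ has rank one, with eigenvector $u^{\otimes j}$ and eigenvalue $\lambda=\rho^2\hat g_k^2d^{-m}$. Theorem 4.2 gives both claims, because

$$\sqrt{nd^j}/\lambda\asymp\sqrt{nd^k}/\rho^2,\qquad d^j/\lambda^2\asymp d^k/\rho^4.$$

**Lower bounds.** Expand the likelihood ratio of $T$ samples as a sum over subsets of samples, and average over $(u,y)$. Since $g$ has Gaussian mean zero, the terms are orthogonal under the null. Those involving more than $\Delta$ samples are also orthogonal to every $\Delta$-local statistic. Cauchy–Schwarz gives

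$$|\mathbb EF-\mathbb E_0F|^2\le\operatorname{Var}_0F\cdot\sum_{r=1}^\Delta\binom Tr\mathbb E\chi^r,$$

with $\chi$ as in (4).

For pairs, (F1) bounds the $r$-th term by $\big(T\rho^4(2k\Delta/d)^k\big)^r\le(T/N_0)^r$.

For single views, the odd terms vanish because $q$ is symmetric. For even $r$, (F1) bounds the term by

$$\Big(T^2\rho^4\,\frac{2\Delta}n\,(k\Delta/d)^k\Big)^{r/2}\le\Big(\frac{T^2}{nN_0}\Big)^{r/2}.$$

Both sums are $o(1)$ under the stated budgets. $\square$
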